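# Forward-backward splitting in singular Alexandrov spaces: vertex traps and global convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a randomly perturbed forward-backward method converges globally on finite-dimensional spaces whose curvature is locally bounded on one side only. The two functions need only be Lipschitz and locally differences of semiconvex functions. On every closed polyhedral or convex surface, and from every starting point, the iterates almost surely approach the stationary set. The perturbation cannot be omitted: for an open set of Lasso problems on the cube, the unperturbed method converges to a vertex that is not stationary. The size of perturbation that we require is optimal up to a constant factor, even for convex problems.

## 1 Introduction

We consider the problem
$$\min_{x\in X}\ H(x):=F(x)+G(x) \tag{1.1}$$
on a space $X$ with singularities, such as a triangle mesh. The model case is the Lasso-type objective
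$$F(x)=\frac12\sum_{i=1}^s d^2(x,y_i),\qquad G(x)=\lambda\, d(x,y_0),\qquad \lambda>0. \tag{1.2}$$
With such surfaces in mind, von Koch and Valkonen [13] studied the intrinsic forward-backward method
$$x^{k+1}=\operatorname{prox}_{\tau_kG}\big(\exp_{x^k}(-\tau_k\nabla F(x^k))\big). \tag{1.3}$$
They prove convergence when the curvature is bounded on both sides, $F$ and $G$ are convex, $F$ is smooth, and $x^0$ is near a minimiser. Their test problems, (1.2) on a cube and on a capped cylinder, fall outside this theory. Neither surface has an upper curvature bound, and $F$ is neither convex nor differentiable. For the cube, they expect the vertices to be harmless because the iterates do not hit them.

*The vertices are not harmless.* For an open set of data on the cube, and standard step sizes, the iterates (1.3) converge to a vertex near which the slope of $H$ is bounded away from zero (Theorem 7.3). The forward step passes on one side of the vertex, and the backward step returns on the other. As the steps shrink, so does this loop. The same can happen when $F$ and $G$ are convex (Theorem 7.4).

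*Our main result is that a random perturbation on the scale of the step removes every such trap* (Theorem 6.1). It holds in all finite dimensions and needs only a local curvature bound on one side, which may change from place to place. It does not need convexity, differentiability, or a good starting point. Almost surely, bounded iterates spend asymptotically all of their time, weighted by step size, near the stationary set. Under a Sard condition they converge to that set. The condition is automatic for convex objectives, and for all our objectives on polyhedral and convex surfaces. For (1.2) on a convex polyhedron and generic data, the iterates converge to a strict local minimiser (Theorem 7.2).

To our knowledge, earlier splitting theory in singular spaces concerns convex problems. Bačák [3] and Ohta and Pálfia [18] use proximal steps under an upper curvature bound, while [18] uses gradient steps under a lower bound. Goodwin, Lewis, López-Acedo and Nicolae [12] allow subgradient steps in Hadamard spaces for functions that have Busemann subgradients. The method (1.3) is analysed on smooth manifolds of bounded curvature in [5]. We allow either kind of step under either bound.

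In Euclidean space, nonconvex and nonsmooth methods with vanishing steps are treated in [2, 4, 6, 9]. The use of noise to escape from unstable points goes back at least to Pemantle [19]. For nonsmooth functions see [24], and see [14, 15] for examples in which bounded noise fails. These arguments use a limiting differential inclusion, a stratification, or an active manifold. In our setting tangent vectors cannot be added, and singular points may be dense. The trap in Theorem 7.4 is caused by the space alone, since the functions are convex.

We instead magnify $X$ to the scale of one step. The limit space is a product $\mathbb R^\ell\times Z$, with all the functions affine on the first factor. In that factor both kinds of steps behave exactly as in Euclidean space. Far out in $Z$ a further Euclidean factor appears, so by induction on $\ell$ the method can only fail in a bounded part of $Z$. The perturbation lets it leave that part. This combines dimension reduction in the style of Federer [11] with state-dependent drift conditions for Markov chains [10, 17]. As the argument uses compactness, it gives no explicit rate. It also requires Lipschitz functions, which excludes indicator functions.

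Sections 2 and 3 introduce the spaces, the functions, and their blow-ups. Section 4 treats single steps, and Section 5 proves the key estimate. We prove convergence in Section 6. Section 7 contains the application to (1.2) and the two counterexamples.

## 2 Alexandrov spaces

We refer to [1, 7, 8] for background. We write $T_xX$ for the tangent cone, $\langle v,w\rangle=|v||w|\cos\angle(v,w)$ for its inner product, and $\mathcal H^n$ for Hausdorff measure.

**Assumption 2.1.** The space $(X,d)$ is proper and geodesic. For a fixed $n\ge1$, every point has a neighbourhood, called a *patch*, isometric to an open subset of a space of one of two types:

- **(L)** a complete $n$-dimensional Alexandrov space without boundary, with curvature bounded from below;
- **(U)** a locally compact, locally geodesically complete space with curvature bounded from above, all of whose nonempty open subsets have dimension $n$.

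**Example 2.2.** Boundaries of convex bodies are of type (L). Phylogenetic tree spaces and locally finite Euclidean buildings are of type (U). Every closed polyhedral surface satisfies Assumption 2.1: a point with total angle at most $2\pi$ has a patch of type (L), and one with total angle at least $2\pi$ has a patch of type (U).

We call a curve of constant speed *straight* if it is a local geodesic in patches of type (U) and a quasigeodesic [21, Section 5] in patches of type (L). Local geodesics are always straight. Straight curves exist in every direction and for all times in spaces of type (L) [21] and in complete spaces of type (U) [16]. On polyhedral surfaces one can use the straightest geodesics of [22].

We use the following standard facts near a point $p$. For type (L), see [1, 21] and [8, Sections 7 and 10]. For type (U), see [7] and [16, Sections 4, 5, 11 and 12].

- **(A1)** There is a $C$ such that $C^{-1}r^n\le\mathcal H^n(B(x,r))\le Cr^n$ for $x$ near $p$ and small $r$.
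- **(A2)** If $x_j\to p$ and $r_j\to0$, then $(X,d/r_j,x_j)$ subconverges in the pointed Gromov–Hausdorff sense. The limit is proper and doubling. It is nonnegatively curved in type (L), and geodesically complete and CAT(0) in type (U). The measures $\mathcal H^n$ of the rescaled spaces converge weakly to that of the limit.
- **(A3)** For $x_j\equiv x$, the limit is $T_xX$. In type (U), every direction is tangent to a geodesic that extends both ways for a locally uniform length.
- **(A4)** Let $\sigma$ be straight with $\sigma(0)=x$ and initial velocity $v$. Let $e$ be the direction of a shortest path from $x$ to $b$, of length $T$. In type (L),
$$d^2(b,\sigma(t))\le T^2+t^2|v|^2-2Tt\langle v,e\rangle+o\big((T+t|v|)^2\big),$$
uniformly for $x$ near $p$. In type (U) the reverse inequality holds, and short straight curves are shortest paths.
- **(A5)** A complete nonnegatively curved space containing a line is a product $\mathbb R\times Z$ along that line. The same holds for a CAT(0) space in which every point lies on a parallel to a given line [7, Theorem II.2.14].

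## 3 Nonsmooth analysis in Alexandrov spaces

A function is *semiconvex* if it is $\mu$-convex along geodesics for some $\mu\in\mathbb R$. We call $f:X\to\mathbb R$ a *DC function* if it is locally a difference of two Lipschitz semiconvex functions. Such an $f$ has a differential $D_xf:T_xX\to\mathbb R$, which is the limit of $(f-f(x))/r$ under the convergence (A3).

It costs nothing to allow more than two summands in (1.1).

**Assumption 3.1.** We have $H=f_1+\dots+f_m$, where each $f_i$ is a Lipschitz DC function. We set $\Lambda:=\sum_i\operatorname{Lip}f_i$.

**Definition 3.2 (Stationary points).** The descending slope and the stationary set of $H$ are
$$|\nabla_-H|(x):=\limsup_{y\to x}\frac{(H(x)-H(y))_+}{d(x,y)},\qquad \mathcal S:=\{p : |\nabla_-H|(x_j)\to0\text{ for some }x_j\to p\}.$$

The set $\mathcal S$ is closed. In $\mathbb R^n$ it is the set where the limiting subdifferential of $H$ contains zero. If $H$ is convex, then $H(x)-H(y)\le|\nabla_-H|(x)\,d(x,y)$, so $\mathcal S=\operatorname{argmin}H$.

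### 3.1 Blow-ups

Fix $p\in X$ and a patch around it. Near $p$, write $f_i=\varphi_{2i-1}-\varphi_{2i}$, where the components of $\varphi=(\varphi_1,\dots,\varphi_{2m})$ are Lipschitz and semiconvex. A *blow-up at $p$* is a limit
$$(Y,o,\Phi)=\lim_{j\to\infty}\Big(X,\ \frac d{r_j},\ x_j,\ \frac{\varphi-\varphi(x_j)}{r_j}\Big),\qquad x_j\to p,\quad r_j\to0. \tag{3.1}$$
Such limits exist along subsequences by (A2) and the Arzelà–Ascoli theorem. We write $\bar f_i$ and $\bar H$ for the corresponding limits of $f_i$ and $H$.

The components of $\Phi$ are Lipschitz and convex. Indeed, an interior subsegment of a geodesic in $Y$ is the only geodesic between its endpoints, so it is a limit of geodesics, and the semiconvexity constants scale to zero.

We say that $(Y,\Phi)$ *splits $\mathbb R^\ell$* if $Y=\mathbb R^\ell\times Z$ isometrically and
$$\Phi(u,z)=Au+\Phi(0,z)$$
for a linear map $A$. We then write $o=(0,z_*)$. The *rank* of a blow-up is the largest such $\ell$. It is at most $n$.

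**Lemma 3.3.** Let $\psi$ be convex and Lipschitz on $\mathbb R\times Z$. Suppose that, for some $a\in\mathbb R$ and $z'\in Z$, we have $\psi(t,z')\le\psi(0,z')+at$ for all $t\in\mathbb R$. Then $\psi(t,z)=\psi(0,z)+at$ for all $t$ and $z$.

*Proof.* The convex function $t\mapsto\psi(t,z)-at$ is bounded from above on $\mathbb R$, hence constant. ∎

**Lemma 3.4 (Splitting at infinity).** Let a blow-up $Y=\mathbb R^\ell\times Z$ split $\mathbb R^\ell$. Let $y_j=(u_j,z_j)$ satisfy $R_j:=d(z_*,z_j)\to\infty$. Then every limit of $(Y,y_j,\Phi-\Phi(y_j))$ splits $\mathbb R^{\ell+1}$.

*Proof.* It suffices to show that a limit $Z'$ of $(Z,z_j)$, with the limit of $\Phi(0,\cdot)-\Phi(0,z_j)$, splits $\mathbb R$. Let $\psi$ be any component of $\Phi(0,\cdot)$, so that $\psi(z_*)=0$. We pass to subsequences freely.

*Type (L).* Assume that $R_{j+1}/R_j\to\infty$, that $\psi(z_j)/R_j\to a$, and that the directions from $z_*$ to $z_j$ converge. In the comparison triangle of $z_*z_jz_{j+1}$, the angles at $z_*$ and $z_{j+1}$ tend to zero, so the angle at $z_j$ tends to $\pi$. By monotonicity of comparison angles, the shortest paths from $z_j$ to $z_*$ and to $z_{j+1}$ converge to the two halves of a line in $Z'$. The chord slopes of $\psi$ along these paths tend to $-a$ and $a$. By convexity, the limit of $\psi-\psi(z_j)$ is at most $at$ at parameter $t$ on the line. Now apply (A5) and Lemma 3.3.

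*Type (U).* For rays $\gamma,\eta$ issuing from $z_*$, put
$$\delta_R(\gamma,\eta):=\frac{d(\gamma(R),\eta(R))}R,\qquad a_R(\gamma):=\frac{\psi(\gamma(R))}R.$$
By convexity, these increase to finite limits $\delta_\infty$ and $a_\infty$ as $R\to\infty$. A finite set of rays that is $\varepsilon$-separated for $\delta_\infty$ is $\varepsilon/2$-separated for some $\delta_R$. Since $Z$ is doubling, the set of rays is therefore totally bounded for $\delta_\infty$. The functions $\delta_R$ and $a_R$ are uniformly Lipschitz with respect to $\delta_\infty$, so they converge uniformly.

Choose rays $\gamma_j$ through $z_j$. The curves $\gamma_j(R_j+\cdot)$ converge to a line $\gamma$ in $Z'$. Given $z'\in Z'$, choose points $z_j'\to z'$ and rays $\eta_j$ through them. Then $\delta_{R_j}(\gamma_j,\eta_j)\le2d(z_j,z'_j)/R_j\to0$, and hence $\delta_\infty(\gamma_j,\eta_j)\to0$. The convex function $t\mapsto d(\gamma_j(t),\eta_j(t))$ has slopes in $[0,\delta_\infty(\gamma_j,\eta_j)]$. Thus $z'$ lies on a line parallel to $\gamma$, and (A5) applies.

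Finally, the slopes of $\psi\circ\gamma_j$ on $[R_j/2,\infty)$ lie between $a_{R_j/2}(\gamma_j)$ and $a_\infty(\gamma_j)$, whose difference tends to zero. So the limit function is affine on $\gamma$, and Lemma 3.3 applies. ∎

## 4 Proximal and gradient descent maps

**Definition 4.1 (Steps).** Let $f$ be a Lipschitz DC function, $x\in X$ and $\tau>0$.

- A *backward step* moves $x$ to a minimiser of $f+d^2(x,\cdot)/(2\tau)$.
- A *forward step* moves $x$ to $\sigma(\tau)$, where $\sigma$ is a straight curve from $x$ whose initial velocity minimises $D_xf(v)+|v|^2/2$ over $T_xX$.

Where $f$ is differentiable, this velocity is $-\nabla f(x)$. So these are the steps of (1.3).

Both steps have length at most $\tau\operatorname{Lip}f$. For a forward step, compare $v$ with its multiples. For a backward step, compare the minimiser with nearby points on a shortest path to $x$.

The next lemma is the only other property of the steps that we need. Its difficulty lies in the forward step, whose direction is determined at a scale that the blow-up does not see.

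**Lemma 4.2 (Steps in a split direction).** Suppose that the blow-up (3.1) splits $\mathbb R$, with coordinate $u$. Let $f$ be one of the $f_i$, and let $\alpha$ be the derivative of $\bar f$ in $u$. Let $q_j'$ arise from $q_j$ by a forward or backward step for $f$ of size $t_j$, where $t_j/r_j\to1$. If $q_j\to q\in Y$ and $q'_j\to q'\in Y$, then
$$\Delta:=u(q')-u(q)=-\alpha.$$

*Proof.* We may assume that $t_j=r_j$, and we work in the rescaled spaces. For backward steps, $q'$ minimises $\bar f+d^2(q,\cdot)/2$ on $Y$. This problem separates over the product, so $\Delta$ minimises $\alpha\Delta+\Delta^2/2$.

Consider forward steps, with velocities $v_j$. Fix $T>0$, and let $b^\pm$ be the translates of $q$ by $\pm T$ in the coordinate $u$. For every $y\in Y$,
$$d^2(y,b^\pm)=T^2+d^2(y,q)\mp2T\big(u(y)-u(q)\big). \tag{4.1}$$
Choose $b_j^\pm\to b^\pm$, and let $e^\pm_j$ be directions of shortest paths from $q_j$ to $b^\pm_j$. By (A1) and (A3), the cones $T_{q_j}X$ are uniformly doubling. Along a subsequence,
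$$(T_{q_j}X,\ 0,\ D_{q_j}\varphi,\ v_j,\ e_j^\pm)\to(\mathcal C,\ 0,\ \Psi,\ v,\ e^\pm).$$
Here $\mathcal C$ is a Euclidean cone, nonnegatively curved or CAT(0) according to the type. The components of $\Psi$ are convex, Lipschitz and positively homogeneous.

We claim that $e^+$ and $e^-$ span a line along which $\mathcal C$ is a product. In type (L), the angle between $e_j^+$ and $e^-_j$ is at least the comparison angle, which tends to $\pi$. The claim then follows from (A5).

In type (U), take a unit vector $e\in\mathcal C$ and unit vectors $e_j\to e$. The endpoints of geodesics of length one in the directions $e_j$ subconverge to some $y$ with $d(y,q)=1$. By (A4), $d^2(y,b^\pm)\ge T^2+1-2T\langle e,e^\pm\rangle$. Adding these two inequalities and using (4.1) gives
$$\langle e,e^+\rangle+\langle e,e^-\rangle\ge0.$$
By (A3), some $e$ makes angle $\pi$ with $e^+$, and the inequality forces this $e$ to be $e^-$. The triangle inequality for angles now gives the opposite inequality for every $e$. So the Busemann functions $-\langle\cdot,e^\pm\rangle$ sum to zero. At each point, the two rays asymptotic to $e^+$ and $e^-$ therefore form a line, and (A5) proves the claim.

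The product coordinate on $\mathcal C$ is $\langle\cdot,e^+\rangle$. Let $A\in\mathbb R^{2m}$ be the derivative of $\Phi$ in $u$. Semiconvexity along the paths from $q_j$ to $b_j^\pm$ gives $\Psi(e^\pm)\le\pm A$ in each component. By Lemma 3.3, $\Psi$ is affine in the product coordinate, with derivative $A$. The vector $v$ minimises the limit of $D_{q_j}f+|\cdot|^2/2$, and this problem separates as before. Hence $\langle v,e^\pm\rangle=\mp\alpha$.

In type (L), (A4) now gives $d^2(q',b^\pm)\le T^2+|v|^2\pm2T\alpha$. Together with (4.1), this yields
$$|\Delta+\alpha|\le\frac{|v|^2}{2T}\le\frac{(\operatorname{Lip}f)^2}{2T},$$
and we let $T\to\infty$. In type (U), we have the reverse inequalities and $d(q,q')=|v|$. Then (4.1) yields $\mp(\Delta+\alpha)\ge0$ for both signs. ∎

## 5 Perturbed proximal gradient map

Assign to each $f_i$ either the forward or the backward step. We assume that these steps exist, and are selected in a Borel way when they are not unique. Let $J_\tau:X\to X$ perform the steps for $f_1,\dots,f_m$ in turn, each of size $\tau$. For $m=2$, a forward step followed by a backward step gives (1.3). Other choices give the cyclic proximal point and incremental subgradient methods.

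**Definition 5.1 (Perturbed method).** Fix $\theta\in(0,1]$ and $\rho>0$. Given $x^k$, and using fresh randomness, let
$$x^{k+1}=\begin{cases}\text{a point uniform for }\mathcal H^n\text{ in }B(J_{\tau_k}(x^k),\rho\tau_k)&\text{with probability }\theta,\\ J_{\tau_k}(x^k)&\text{otherwise.}\end{cases} \tag{5.1}$$

**Assumption 5.2.** We have $\rho>\Lambda$. The step sizes are positive and satisfy $\sum_k\tau_k=\infty$, $\sum_k\tau_k^2<\infty$ and $\tau_{k+1}/\tau_k\to1$.

The probability $\theta$ may be arbitrarily small. Assumptions 2.1, 3.1 and 5.2 hold throughout this section. We write $\mathbb P_{k,x}$ and $\mathbb E_{k,x}$ for the Markov chain started from $x^k=x$. Note that
$$d(x^k,x^{k+1})\le(\Lambda+\rho)\tau_k. \tag{5.2}$$

Consider a blow-up (3.1) at the scales $r_j=\tau_{k_j}$, where $k_j\to\infty$. Suppose that it splits $\mathbb R^\ell$, and write
$$\bar H(u,z)=\langle a,u\rangle+g(z). \tag{5.3}$$
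Choose Borel Gromov–Hausdorff approximations $\pi_j=(\pi_j^1,\pi_j^2):X\to\mathbb R^\ell\times Z$ realising the convergence. For $Q>0$, define the window
$$W_j(Q):=\{(k,x): k_j\le k\le k_j+Q,\ d(x,x_j)\le Qr_j\}.$$

**Lemma 5.3 (Mean displacement).** For each $Q$, uniformly over $(k,x)\in W_j(Q)$,
$$\mathbb E_{k,x}\,\pi^1_j(x^{k+1})-\pi^1_j(x)\to-a\quad\text{as }j\to\infty.$$

*Proof.* Take one pair $(k,x)$ from each window. Pass to a subsequence along which $x$ and the $m$ points produced by $J_{\tau_k}$ converge in $Y$. By Lemma 4.2, applied to each coordinate, the $m$ steps together change $u$ by $-a$ in the limit.

Let $y$ be the limit of $J_{\tau_k}(x)$. The measure $\mathcal H^n$ on $Y$ is doubling, and spheres in a geodesic space are porous, so spheres are null by the Lebesgue density theorem. By (A2), the uniform distributions in (5.1) therefore converge to the uniform distribution on $B(y,\rho)$. This is invariant under the reflection of $\mathbb R^\ell$ in the first component of $y$. So the perturbation contributes zero to the mean. ∎

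**Lemma 5.4 (Escape).** Let $p\notin\mathcal S$ and $K>0$. There are $N'\ge1$ and $q>0$ such that, for $x$ near $p$ and large $k$,
$$\mathbb P_{k,x}\big(H(x^{k+N'})\le H(x)-K\tau_k\big)\ge q.$$

*Proof.* We have $|\nabla_-H|>c>0$ near $p$. Put $\delta=(\rho-\Lambda)/4$ and $R=(K+\Lambda\delta)/c$. Let $\hat x$ minimise $H+c\,d(x,\cdot)$ on the closed ball of radius $R\tau_k$ about $x$. An interior minimiser would have slope at most $c$. Hence $d(x,\hat x)=R\tau_k$ and $H(\hat x)\le H(x)-cR\tau_k$.

Let $N'=\lceil R/\delta\rceil$, and divide a shortest path from $x$ to $\hat x$ evenly by points $p_0=x,\dots,p_{N'}=\hat x$. Suppose that $x^{k+i}\in B(p_i,\delta\tau_k)$. For large $k$, every point of $B(p_{i+1},\delta\tau_k)$ lies within distance $3\delta\tau_k+\Lambda\tau_{k+i}<\rho\tau_{k+i}$ of $J_{\tau_{k+i}}(x^{k+i})$. By (A1), the next iterate falls in that ball with probability at least a fixed $q_0>0$. So with probability at least $q_0^{N'}$ we have $d(x^{k+N'},\hat x)\le\delta\tau_k$, which gives the claim. ∎

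### 5.1 The key estimate

A single iteration may increase $H$ in expectation. We show that a bounded number of iterations decreases it. For $\varepsilon\ge0$, call a pair $(k,x)$ *$(\varepsilon,N)$-good* if, for some $T\in\{1,\dots,N\}$,
$$\mathbb E_{k,x}H(x^{k+T})\le H(x)+(\varepsilon T-1)\tau_k. \tag{5.4}$$

**Lemma 5.5 (Key lemma).** Let $p\in X$ and $\varepsilon\ge0$, and suppose that $\varepsilon>0$ or $p\notin\mathcal S$. Then there is an $N$ such that every $(k,x)$ with $k\ge N$ and $d(x,p)<1/N$ is $(\varepsilon,N)$-good.

*Proof.* We drop $\varepsilon$ from the terminology. Call a sequence $(k_j,x_j)$ *bad* if $k_j\to\infty$, $x_j\to p$, and for each $N$ only finitely many of its terms are $N$-good. If the lemma fails, a bad sequence exists. Among the bad sequences whose blow-ups at the scales $r_j=\tau_{k_j}$ converge, choose one whose blow-up has the largest rank $\ell$. We use the notation (5.3).

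*Step 1: failure is confined to a bounded part of $Z$.* We claim that there is an $N$ with the following property. For every $Q$ and all large $j$, each $(k,x)\in W_j(Q)$ with $d(\pi_j^2(x),z_*)>N$ is $N$-good.

Suppose not. Then for each $N$ there is a $Q$ for which infinitely many windows contain a pair violating this property. Along a subsequence, the points of these pairs converge to some $y_N=(u_N,z_N)$ with $d(z_N,z_*)\ge N$. Since $\tau_k/r_j\to1$ in the windows, the rescalings at these pairs converge to $(Y,y_N,\Phi-\Phi(y_N))$. A diagonal choice gives a bad sequence whose blow-up is a limit of these spaces as $N\to\infty$. By Lemma 3.4 its rank exceeds $\ell$, which is a contradiction.

Fix this $N$. We call the compact ball $Z_0:=\{z:d(z,z_*)\le N\}$ the *core*.

*Step 2: blocks.* Start the chain from $(k_j,x_j)$, and put
$$h_i:=\frac{H(x^{k_j+i})-H(x_j)}{r_j},\qquad(u_i,z_i):=\pi_j(x^{k_j+i}).$$
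We will find an integer $I$ such that $\mathbb Eh_I-\varepsilon I\le-1$ for all large $j$. This contradicts badness.

Below, $o(1)$ refers to $j\to\infty$ with $I$ fixed, and all constants are independent of $I$. By (5.2), the chain remains in a window $W_j(Q)$, with $Q$ fixed, for any fixed number of iterations. Thus
$$h_i=\langle a,u_i\rangle+g(z_i)+o(1)$$
uniformly over paths. For large $j$, the increments of $h_i$, $u_i$ and $g(z_i)$ in one iteration are bounded by a constant $C$.

Divide time into consecutive blocks. A block starting at time $i$ is *inner* if $z_i\in Z_0$, and then has a fixed length $N'$, to be chosen below. Otherwise it is *outer*, and its length is the least $T\le N$ satisfying (5.4). Write $\Delta$ for the increment over a block, and $\mathbb E'$ for expectation conditional on the history at its start. For an outer block,
$$\mathbb E'\Delta h-\varepsilon T\le-1+o(1). \tag{5.5}$$
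We consider only the blocks that start before time $I$. With $N_1=\max(N,N')$, there are at least $I/N_1$ of them, and the last one ends by time $I+N_1$.

*Step 3: the case $\beta:=\varepsilon+|a|^2>0$.* Take $N'=1$, and put $L_i=\langle a,u_i\rangle-\varepsilon i$. By Lemma 5.3, every block satisfies $\mathbb E'\Delta L\le-\beta+o(1)$. Let $M=\max_{Z_0}g$, and for $B>0$ define
$$\chi(t):=\sqrt{B^2+(t-M)_+^2},\qquad V_i:=L_i+\chi(g(z_i)).$$
The derivative $\chi'$ takes values in $[0,1]$, is $1/B$-Lipschitz, and vanishes for $t\le M$. Let $\kappa=\chi'(g(z_i))$ at the start of a block, so that $\kappa=0$ for inner blocks. By (5.5),
$$\mathbb E'\Delta V\le(1-\kappa)\,\mathbb E'\Delta L+\kappa\,\mathbb E'(\Delta L+\Delta g)+\frac{C^2N^2}{2B}\le-\min(\beta,1)+\frac{C^2N^2}{2B}+o(1).$$
Fix $B$ so large that the right-hand side is eventually at most $-\min(\beta,1)/2$. Summing over the blocks gives $\mathbb EV_I\le C_1-c_1I$, with $c_1>0$. Since $h_I-\varepsilon I\le V_I+M+o(1)$, a large $I$ gives the contradiction.

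*Step 4: the case $\varepsilon=0$ and $a=0$.* Now $p\notin\mathcal S$. With $M=1+\max_{Z_0}|g|$, every inner block starts with $|h|\le M$ when $j$ is large. Every outer block has $\mathbb E'\Delta h\le-1/2$ and $|\Delta h|\le CN$. For a small fixed $\xi>0$, it therefore satisfies
$$\mathbb E'e^{\xi\Delta h}\le1-\xi/2+\xi^2C^2N^2\le1.$$
Choose $M'>M$ with $e^{-\xi(M'-M)}\le1/2$. Suppose that a block ends with $h\le-M'$. Optional stopping for $e^{\xi h}$ shows that the conditional probability of any later inner block is at most $1/2$.

Take $N'$ and $q$ from Lemma 5.4 with $K=2(M+M')$. For large $j$, each inner block ends with $h\le-M'$ with conditional probability at least $q$. It is thus the last inner block with conditional probability at least $q/2$. So the expected number of inner blocks is at most $2/q$, and
$$\mathbb Eh_I\le-\frac12\Big(\frac I{N_1}-\frac2q\Big)+\frac{2CN'}q+CN_1.$$
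A large $I$ again gives the contradiction. ∎

## 6 Forward-backward method

**Theorem 6.1 (Global convergence).** Suppose that Assumptions 2.1, 3.1 and 5.2 hold, and let $\{x^k\}$ be generated by (5.1) from any $x^0\in X$. Almost surely on the event that $\{x^k\}$ is bounded, the following hold.

1. The set $\mathcal S$ is nonempty, and
$$\lim_{l\to\infty}\frac{\sum_{k<l}\tau_k\operatorname{dist}(x^k,\mathcal S)}{\sum_{k<l}\tau_k}=0.$$
2. If $H(\mathcal S)$ has empty interior, then $H(x^k)$ converges and $\operatorname{dist}(x^k,\mathcal S)\to0$.

The first conclusion is of the kind obtained for essential accumulation points in [6]. The passage to the second follows the usual crossing argument of stochastic approximation [4, 9].

*Proof.* It suffices to work on the event that all iterates lie in a fixed closed ball $E$. Put $A_\delta=\{x:\operatorname{dist}(x,\mathcal S)\ge\delta\}$, with $A_\delta=X$ if $\mathcal S=\emptyset$. Fix rational $\delta,\varepsilon>0$. By Lemma 5.5 and compactness, there are $N_\delta$ and $N_\varepsilon$ such that, for large $k$:

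- $(k,x)$ is $(0,N_\delta)$-good for all $x\in E\cap A_{\delta/2}$;
- $(k,x)$ is $(\varepsilon,N_\varepsilon)$-good for all $x\in E$.

From such a time on, divide the iterations into blocks. A block starting in $E\cap A_{\delta/2}$ has the least length provided by the first property. A block starting elsewhere in $E$ has the least length provided by the second. Any other block has length one.

The increment of $H$ over a block starting at time $k$ is $O(\tau_k)$. Since $\sum_k\tau_k^2<\infty$, the sums of the centred increments form an $L^2$-bounded martingale, which converges almost surely. By (5.2), a late block containing an index $i$ with $x^i\in A_\delta$ must start in $A_{\delta/2}$. Within a late block, the step sizes differ by a factor of at most two. Summing (5.4), we obtain with $c_\delta=1/(2N_\delta)$ that
$$H(x^l)-H(x^k)\le-c_\delta\sum_{\substack{k\le i<l\\x^i\in A_\delta}}\tau_i+2\varepsilon\sum_{\substack{k\le i<l\\x^i\notin A_\delta}}\tau_i+o(1) \tag{6.1}$$
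as $k\to\infty$, uniformly in $l\ge k$. Almost surely this holds for all rational $\delta$ and $\varepsilon$ at once.

Fix a large $k$, divide by $\sum_{i<l}\tau_i$, and let $l\to\infty$. The weighted fraction of time spent in $A_\delta$ has upper limit at most $2\varepsilon/c_\delta$. As $c_\delta$ does not depend on $\varepsilon$, this fraction tends to zero. This proves the first claim.

For the second, suppose that $\liminf H(x^k)<\limsup H(x^k)$. Strictly between these values there is an interval $[\beta,\beta']$, with $\beta<\beta'$, disjoint from the compact set $H(\mathcal S\cap E)$. The compact set $E\cap H^{-1}([\beta,\beta'])$ lies in some $A_\delta$. The values $H(x^k)$ cross the interval upwards at arbitrarily late times, with increments tending to zero. This contradicts (6.1), so $H(x^k)$ converges.

Finally, suppose that $x^k\in A_{2\delta}$ for arbitrarily large $k$. By the first claim, there is a first $l>k$ with $x^l\notin A_\delta$. By (5.2), $\sum_{k\le i<l}\tau_i\ge\delta/(\Lambda+\rho)$. Then (6.1) gives a fixed decrease of $H$, contradicting the convergence of $H(x^k)$. ∎

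**Corollary 6.2 (Convex objectives).** If in addition $H$ is convex, then almost surely on the event that the iterates are bounded, $H(x^k)\to\min H$ and $\operatorname{dist}(x^k,\operatorname{argmin}H)\to0$.

*Proof.* Here $\mathcal S=\operatorname{argmin}H$, so $H(\mathcal S)$ has at most one point. ∎

**Corollary 6.3 (Surfaces).** Let $X$ be a closed polyhedral surface, or a compact two-dimensional space of type (L), such as the boundary of a convex body in $\mathbb R^3$. Under Assumptions 3.1 and 5.2, almost surely $H(x^k)$ converges and $\operatorname{dist}(x^k,\mathcal S)\to0$.

*Proof.* Outside a countable set, $X$ is covered by countably many bi-Lipschitz charts in which $H$ is a difference of convex functions. On a polyhedral surface we use flat charts. Otherwise we use Perelman's DC charts at regular points [20]; see also [23, Section 6].

Near a point that is not Clarke critical in such a chart, $H$ decreases at a uniform rate in a fixed direction [23, Lemma 2.5]. Such a point is not in $\mathcal S$. The Clarke critical values of a difference of convex functions in the plane form a null set [23, Lemmas 2.8(d), 2.14 and 3.2]. Hence $H(\mathcal S)$ is null, and Theorem 6.1 applies. ∎

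## 7 Examples

### 7.1 The Lasso problem on surfaces

**Lemma 7.1.** The functions (1.2) are Lipschitz and DC on every closed polyhedral surface. The same holds on the boundary of a convex body in $\mathbb R^3$ that is smooth near $y_0$.

*Proof.* The Lipschitz property follows from compactness. On a convex surface, $d^2(\cdot,y)$ is semiconcave. The function $d(\cdot,y)$ is locally semiconcave away from $y$, and convex near $y$ if the surface is smooth there.

On a polyhedral surface, $d(\cdot,y)$ and its square are convex near $y$. Near a point $p\ne y$ of total angle at most $2\pi$, the function $d(\cdot,y)$ is the minimum of $d(\cdot,b)+d(b,y)$ over $b$ on a small circle about $p$. It is therefore semiconcave, as is its square.

Let $p\neq y$ have total angle greater than $2\pi$. A shortest path from $p$ to $y$ has no vertex of angle less than $2\pi$ in its interior. It thus has a thin neighbourhood, slit at $y$ if necessary, that is CAT(0) in its intrinsic metric. By compactness, finitely many of these neighbourhoods contain all shortest paths to $y$ from points near $p$. So near $p$, both $d(\cdot,y)$ and its square are minima of finitely many Lipschitz convex functions $g_i$. It remains to note that $\min_ig_i=\sum_ig_i-\max_i\sum_{j\ne i}g_j$. ∎

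Corollary 6.3 thus applies to (1.2) on every closed triangle mesh. It also applies to both test surfaces of [13], provided that $y_0$ is not on a rim of the cylinder. On convex polyhedra we can say more.

**Theorem 7.2 (Convergence to a local minimiser).** Let $X$ be the boundary of a convex polytope in $\mathbb R^3$, let $H$ be given by (1.2), and suppose that Assumption 5.2 holds. From every starting point, the iterates (5.1) almost surely converge to a point of $\mathcal S$. If $s\ge2$ and $y_0$ is not a vertex, then for almost every $(y_1,\dots,y_s)$ each point of $\mathcal S$ is a strict local minimiser.

*Proof.* Cover the complement of the vertices by finitely many flat charts. Shortest paths do not pass through vertices, meet each face at most once, and unfold to segments [25]. Near each nonvertex point $x$, the function $H$ is therefore the minimum of the *branches*
$$h(w)=\frac12\sum_{i=1}^s|w-U_iy_i|^2+\lambda|w-U_0y_0|$$
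that are *active* at $x$, meaning that each isometry $U_i$ unfolds a shortest path from $x$ to $y_i$. The $U_i$ come from a finite set that depends only on $X$.

Each branch is $s$-convex, with a unique minimiser $w_h$. If $h$ is active at $x$, then $|\nabla_-H|(x)\ge s|x-w_h|$. Hence every point of $\mathcal S$ is either a vertex of slope zero, or equals $w_h$ for a branch that is active at points tending to it. So $\mathcal S$ is finite. Corollary 6.3 and (5.2) now give convergence.

A vertex $p\ne y_0$ has positive slope. Indeed, if $e_i$ are directions from $p$ to $y_i$, the first variation inequality gives
$$D_pH(e)\le-\lambda\cos\angle(e,e_0)-\sum_{i=1}^sd(p,y_i)\cos\angle(e,e_i). \tag{7.1}$$
Over the circle of directions, of length $\omega<2\pi$, each cosine has integral $2\sin(\omega/2)>0$.

Let $\operatorname{Cut}(y)$ consist of the vertices and the points with more than one shortest path to $y$. It is contained in finitely many segments, so it is null. The point $w_h$ is obtained by soft thresholding the mean of $U_1y_1,\dots,U_sy_s$ towards $U_0y_0$. Where $w_h\ne U_0y_0$, it is a local diffeomorphism as a function of any one of $y_1,\dots,y_s$.

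Given $i\in\{0,\dots,s\}$, vary a data point $y_j$ with $j\notin\{0,i\}$. By Fubini's theorem, for almost all data, no $w_h\neq U_0y_0$ lies in $\operatorname{Cut}(y_i)$. A point of $\mathcal S$ arising from $w_h=U_0y_0$ is $y_0$ itself, and for almost all data this point lies in no $\operatorname{Cut}(y_i)$ either. For such data, $H$ agrees with a single branch near each point of $\mathcal S$, and that point is the minimiser of the branch. ∎

### 7.2 Traps on the cube

Near a vertex $o$, the surface of the unit cube is the cone $\mathcal K$ of total angle $3\pi/2$. In this subsection, $\mathrm i$ is the imaginary unit. We represent $\mathcal K$ as the sector
$$\Omega=\{x\in\mathbb C:|\arg x|\le3\pi/4\}$$
with its boundary rays glued. Two points whose arguments differ by less than $3\pi/4$ are joined by a unique shortest path, the straight segment. A segment that leaves $\Omega$ through the upper ray and ends at $w$, with $\arg w\in(3\pi/4,\pi)$, represents a local geodesic ending at the point $\mathrm iw\in\Omega$.

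**Theorem 7.3 (Failure of the unperturbed method).** On the unit cube, consider (1.2) with $s=2$ and any data sufficiently close to
$$y_0=\frac{8+3\mathrm i}{100},\qquad y_1=\frac{-5+7\mathrm i}{100},\qquad y_2=\frac{-5-6\mathrm i}{100},\qquad\lambda=|y_0|.$$
Then $o\notin\mathcal S$. There is an $\eta>0$ such that, whenever $\tau_k\to0$, $\tau_0\le\eta$ and $0\le\tau_{k+1}^{-1}-\tau_k^{-1}\le\eta$, the iterates (1.3) converge to $o$ for a nonempty open set of starting points.

The step sizes $\tau_k=(k+k_0)^{-\gamma}$ qualify for $\gamma\in(1/2,1)$ and large $k_0$. They satisfy the summability conditions of [13] and the step size conditions of Assumption 5.2.

*Proof.* We treat the displayed data. All the inequalities used are strict, so the argument persists for nearby data.

At a nonvertex point tending to $o$, the gradient of any active branch is $-(\mathrm i^{a}y_0+\mathrm i^{b}y_1+\mathrm i^{c}y_2)+o(1)$ for some integers $a,b,c$. The possible values of $100^2|\mathrm i^by_1+\mathrm i^cy_2|^2$ are $5$, $101$, $169$ and $265$, whereas $100^2|y_0|^2=73$. So these gradients are bounded away from zero. By (7.1), the slope at $o$ is also positive. Thus $o\notin\mathcal S$.

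Let $x=\tau u$, with $\tau$ small and $u$ near $u_*=7/100$. The arguments of $y_1$ and $y_2$ are less than $3\pi/4$ in absolute value, so $\nabla F(x)=2x-y_1-y_2$. The forward step follows the segment to
$$w=\tau\big((1-2\tau)u+y_1+y_2\big),\qquad\text{where}\quad \frac w\tau\ \text{ is near }\ \frac{-3+\mathrm i}{100}.$$
This segment passes above $o$, so the step ends at $\mathrm iw$. The angle between $-1-3\mathrm i$ and $8+3\mathrm i$ is less than $130^\circ$. The backward step therefore moves $\mathrm iw$ a distance $\lambda\tau$ along the segment to $y_0$. The result is $\tau P_\tau(u)$, where
$$P_\tau(u)=\zeta+\lambda\frac{y_0-\tau\zeta}{|y_0-\tau\zeta|},\qquad\zeta=\mathrm i\big((1-2\tau)u+y_1+y_2\big).$$

This map is smooth in $(\tau,u)$ near $(0,u_*)$, and $P_0(u)=u_*+\mathrm i(u-u_*)$. By the implicit function theorem, $P_\tau$ has a fixed point $u(\tau)$ that depends smoothly on $\tau$, with $u(0)=u_*$. Planar soft thresholding is nonexpansive, so $P_\tau$ is $(1-2\tau)$-Lipschitz. Fix $r>0$ such that all of this holds for $|u-u(\tau)|\le r$ and small $\tau$.

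Put $u_k=x^k/\tau_k$ and $e_k=|u_k-u(\tau_k)|$. If $e_k\le r$, then $u_{k+1}=(\tau_k/\tau_{k+1})P_{\tau_k}(u_k)$. Since $1\le\tau_k/\tau_{k+1}\le1+\eta\tau_k$, we obtain
$$e_{k+1}\le(1-2\tau_k)e_k+C\eta\tau_k$$
with $C$ independent of small $\eta$. If $C\eta\le2r$, then $e_0<r$ implies $e_k\le r$ for all $k$. Hence $d(x^k,o)=O(\tau_k)$. ∎

Neither convexity nor a perturbation that is small relative to the step prevents this behaviour.

**Theorem 7.4 (A convex trap).** There are convex Lipschitz functions $F$ and $G$ on $\mathcal K$, with $\Lambda<70$, such that $H$ attains its minimum but not at $o$, and the following holds. Let $0\le\rho\le1/20$. Let the step sizes be sufficiently small, tend to zero, and satisfy $|\tau_k/\tau_{k+1}-1|\le1/200$. Then, for a nonempty open set of starting points, every realisation of the perturbed forward-backward method converges to $o$.

Thus the condition $\rho>\Lambda$ in Theorem 6.1 cannot be weakened to $\rho>\Lambda/1400$.

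*Proof.* Put $b=8+3\mathrm i$ and $g(x)=|\operatorname{Im}x|-\langle b,x\rangle$. With the angle measured in $\mathcal K$, define
$$F(x)=|10-\mathrm i|\,|x|\cos\angle(x,10-\mathrm i),\qquad G(x)=\max\big\{g(x),\ 40(|\operatorname{Im}x|-\operatorname{Re}x),\ -1\big\}.$$
Near the glued rays, the second term of $G$ dominates, and it is linear across them. So in flat charts both functions are locally maxima of affine functions. Since shortest paths do not pass through $o$, both are convex. Their Lipschitz constants are $\sqrt{101}$ and $40\sqrt2$.

We have $F(x)\ge|x|/2$ for $|\arg x|\le80^\circ$, and $G(x)\ge30|x|$ otherwise. So $H$ is coercive. For small $t>0$, $H(t(4+3\mathrm i))=37t-38t<0=H(o)$.

For small steps, the points considered below lie where the term $-1$ is inactive. By homogeneity we may omit that term and take $\tau=1$. Let $|x-7|\le1/4$. The forward step follows the segment to $w=x-10+\mathrm i$, passes above $o$, and ends at $\mathrm iw$.

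The distance from $y\in\Omega$ to $\mathrm iw$ equals $|y-c|$ for one of $c=\mathrm iw$ and $c=w$. For that $c$,
$$G(y)+\tfrac12d^2(y,\mathrm iw)-\tfrac12|w|^2\ \ge\ |\operatorname{Im}y|+\tfrac12|y|^2-\langle b+c,y\rangle. \tag{7.2}$$
Put $t=7-\operatorname{Im}x\ge27/4$, and consider the two cases.

- For $c=\mathrm iw$, we have $b+c=7+\mathrm i(x-7)$, whose imaginary part is less than one in absolute value. The right-hand side of (7.2) has minimum $-t^2/2$, attained only at $y=t$.
- For $c=w$, we have $|b+c|\le\sqrt{41}+1/4<27/4$. The right-hand side of (7.2) is greater than $-t^2/2$.

At $y=t$, equality holds in (7.2) with $c=\mathrm iw$. The backward step is therefore unique, and $J_1(x)=7-\operatorname{Im}x$.

Put $u_k=x^k/\tau_k$. As long as $|u_k-7|\le1/4$, the assumptions on $\rho$ and $\tau_k$ give
$$u_{k+1}=7-\operatorname{Im}u_k+e_k,\qquad|e_k|\le\frac1{20}+\frac8{200}<\frac1{10}.$$
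Hence the open set $\{u:|u-7|<1/5,\ |\operatorname{Im}u|<1/10\}$ is invariant. If $u_0$ lies in it, then $x^k=\tau_ku_k\to o$. ∎
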